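# Learning from a Fixed Set of Instance-level Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a target concept often takes the form of relationships between pairs of objects, such as "if one is in the concept, so is the other" or "the two are not both in it". Yip asked how to learn with the fewest oracle calls when a fixed set of such relationships is given. This is the problem of identifying a hidden solution of a known 2-CNF formula by querying its variables, and it contains both searching in trees and searching in partial orders. For $n$ objects, we determine up to a factor of $\log\log n$ how close to the optimum a polynomial-time learner can come. We give a deterministic learner that is within a factor of $\log_2 n+1$ of the teaching dimension, and hence of the optimum, even when objects have different costs. We then prove that a factor of $\Omega(\log n/\log\log n)$ is unavoidable for deterministic learners unless NP has polynomial-size circuits, and for randomized learners under a stronger assumption. When the teaching dimension is at least $\log n$ times the VC-dimension, a second learner matches this lower bound up to a constant.

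## 1 Introduction

This article is about exact learning when some relationships between the objects are known in advance. Yip [21] considered a collection of overlapping concepts, and five ways in which the sets of concepts containing two objects can be related. One of the problems left open there is to minimize the number of oracle calls when a fixed set of these relationships is given.

For example, suppose we want to know which genes take part in a biological process. A database may record that one gene never takes part without another, or that two genes never take part together. One experiment can then settle many genes, and the order of the experiments can change their total cost enormously.

We now make the problem precise. Let $X$ be a set of $n$ objects. Each of the five relationships between objects $x$ and $z$ places a condition on every concept $c\subseteq X$ in the collection:

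- Identity: $x\in c$ if and only if $z\in c$.
- Subset: if $x\in c$ then $z\in c$.
- Superset: if $z\in c$ then $x\in c$.
- Disjointness: $x$ and $z$ are not both in $c$.
- Exhaustiveness: at least one of $x$ and $z$ is in $c$.

An *instance* consists of $X$ and a set $R$ of relationships. Its concept class $C$ contains all subsets of $X$ that meet the conditions. These classes are exactly the solution sets of 2-CNF formulas. We assume $|C|\ge2$.

A learner is given the instance and must identify an unknown target $c\in C$. We use two oracles from [21]:

- Active membership oracle: $AM(x)$ tells whether $x\in c$.
- Active relationship oracle: $AR(x,z)$ tells whether $x$ and $z$ have the same membership.

Until Section 7 we work with one concept and with $AM$. Logarithms are to base two.

Let $OPT$ be the smallest worst-case number of calls achievable on the instance by a deterministic learner with unlimited computation. A learner is *efficient* if it runs in time polynomial in $n$. It has *ratio* $r(n)$ if it makes at most $r(n)\cdot OPT$ calls on every sufficiently large instance and every target. A randomized learner must always be correct, and its calls are counted in expectation.

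A *teaching set* for $c$ is a set of objects on which no other concept of $C$ agrees with $c$. The *teaching dimension* $\tau$ is the maximum, over $c\in C$, of the size of a smallest teaching set [11]. The objects queried by a correct learner form a teaching set for the target, so $\tau\le OPT$. We write $d$ for the VC-dimension of $C$.

Sections 3 and 4 give efficient learners that make
$$\tau(\lfloor\log n\rfloor+1)\qquad\text{and}\qquad O\!\left(\frac{\tau\log n}{\log\max(2,\tau/d)}\right)$$
calls. Sections 5 and 6 prove the lower bound $\Omega(\log n/\log\log n)$ on the ratio of efficient learners.

## 2 Related work

Exact learning from queries goes back to Angluin [1]. When the concept class is listed explicitly, a greedy learner has ratio $O(\log|C|)$ [2], and a logarithmic ratio is unavoidable unless P = NP [15]. Neither result settles our problem. Here $\log|C|$ can be as large as $n$, while the hardness result is for classes with no pairwise structure.

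Moshkov [18] and Hegedűs [12] bounded the number of membership queries by the extended teaching dimension. For our classes that parameter is at most $\max(2,\tau)$, and their bound is $O(\tau\log|C|/\log(2\tau))$. This can be about quadratic in $\tau$, and the algorithm takes majority votes over $C$. Our bounds are linear in $\tau$ and require no counting.

Two special cases have been studied in depth. With subset relationships only, the concepts are the ideals of a partial order. Linial and Saks [16, 17] proved that $O(\log|C|)$ calls suffice. Binary search on a chain partition, or random probing [20], gives $O(w\log n)$ calls for width $w$. Disjointness destroys the first bound: $n$ pairwise disjoint objects admit only $n+1$ concepts but require $n$ calls.

The other special case is the search for a node of a tree by edge queries. An optimal strategy can be computed in polynomial time [5], and even in linear time [19]. With arbitrary costs, ratios $O(\log n)$ [7] and $O(\sqrt{\log n})$ [8] have been obtained. For trees, the bound of Section 4 is due to Emamjomeh-Zadeh, Kempe and Singhal [9].

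Both cases belong to the family of median graphs, which correspond to 2-CNF formulas (see [6]). The idea of searching a graph by querying at a median also comes from [9], where each step halves the number of candidate vertices. Our graph can have exponentially many vertices, so we halve the number of undetermined objects instead.

Our lower bounds use two standard tools: the graphs obtained from probabilistically checkable proofs [3, 4, 10], and the minimax construction of hard distributions (see [13]). For general 2-CNF classes, we know of no earlier polylogarithmic ratio and no earlier lower bound on the ratio.

## 3 A general learning method

In this section a call to $AM(x)$ has an arbitrary cost $\lambda(x)\ge0$. Let $\tau_\lambda$ be the maximum, over all concepts, of the cost of a cheapest teaching set. Every learner pays at least $\tau_\lambda$ on some target.

We first simplify the instance. We delete each object whose membership is the same in all concepts. Two objects are *duplicates* if their memberships are always equal or always opposite, and we keep only the cheapest object of each group of duplicates. These steps take polynomial time by 2-SAT. After substitution, the class is still described by a 2-CNF formula.

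A *literal* is a statement "$x\in c$" or "$x\notin c$", and $\bar\ell$ is the negation of $\ell$. For literals of different objects, we write $\ell\to\ell'$ if every concept that satisfies $\ell$ also satisfies $\ell'$. We say that $\ell$ and $\ell'$ *conflict* if $\ell\to\bar\ell'$, that is, if no concept satisfies both.

**Property 1** Order of literals:
*The relation $\to$ is a strict partial order.*

Indeed, a chain of implications cannot return to its starting literal, since there are no duplicates. It cannot reach the negation of that literal either, since no object is constant.

At any time, the *version space* is the set of concepts that agree with the answers received. Let $U$ be the set of *undetermined* objects, those on which the version space is not unanimous. Both $U$ and $\to$ can be computed by 2-SAT.

**Property 2** Pairwise consistency:
*Choose one literal for each object of $U$. If no two of them conflict, then together with the determined memberships they describe a concept.*

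Each clause forbids a conflicting pair of literals. A determined literal conflicts neither with another determined literal nor with a literal of $U$, because some concept of the version space satisfies both. So no clause is violated.

Call an object *flippable* at a concept $v$ if changing its membership alone gives another concept.

**Property 3** Cost of flippable objects:
*The objects flippable at any one concept have total cost at most $\tau_\lambda$.*

This holds because a teaching set for that concept must contain each of these objects or one of its duplicates.

We can therefore afford to choose a concept and query everything that is flippable at it. The question is which concept to choose. A *placement* is a real function $y$ on the literals of $U$ such that
$$y(\bar\ell)=-y(\ell),\qquad\text{and}\qquad y(\ell)+y(\ell')\ge1\ \text{ whenever $\ell$ and $\ell'$ conflict.}$$
Equivalently, the second condition says that $y(\ell)\ge y(\ell')+1$ whenever $\ell\to\ell'$.

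Given a placement, choose for each $x\in U$ a literal $e_x$ of $x$ with $y(e_x)\ge0$. The *center* of the placement makes every $e_x$ false and keeps the determined memberships. Its *front* is
$$B=\{x\in U:\ \text{there is no } z\in U \text{ with } e_x\to e_z\}.$$

For a literal $\ell$ of $U$, let $f(\ell)$ be one plus the number of literals $\ell'$ of $U$ with $\ell\to\ell'$. Learning that $\ell$ is true determines at least $f(\ell)$ objects.

**Lemma 1** *The function $y_0(\ell)=f(\ell)-f(\bar\ell)$ is a placement. For every placement, the center is a concept, and every object of the front is flippable at it.*

**Proof.** If $\ell$ and $\ell'$ conflict, Property 1 gives $f(\ell)>f(\bar\ell')$ and $f(\ell')>f(\bar\ell)$. Hence $y_0(\ell)+y_0(\ell')\ge2$.

For any placement, $y(\bar e_x)+y(\bar e_z)\le0$, so $\bar e_x$ and $\bar e_z$ do not conflict. If $x\in B$, then $e_x$ conflicts with no $\bar e_z$, by the definition of $B$. Both claims now follow from Property 2. □

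A placement is *balanced* if it minimizes $\sum_{x\in U}|y(e_x)|$. This sum does not depend on which literal represents each object, so a balanced placement can be found by linear programming.

**Lemma 2** *After the front of a balanced placement has been queried, at most $|U|/2$ objects remain undetermined.*

**Proof.** Let $W$ be the set of $x\in U$ such that $e_x$ holds in some concept of the new version space, and let $S=W-B$. Every object that remains undetermined is in $S$. For $x\in S$ there is a $z$ with $e_x\to e_z$, so $y(e_x)\ge1$.

Define $y'$ by
$$y'(e_x)=\begin{cases}y(e_x)-\tfrac12,&x\in W,\\[2pt] y(e_x)+\tfrac12,&x\in U-W,\end{cases}\qquad y'(\bar e_x)=-y'(e_x).$$
We check that $y'$ is a placement on the old set $U$. By Lemma 1, there are only two kinds of conflicts.

1. $e_x$ conflicts with $\bar e_z$, which means $e_x\to e_z$. If $x\in W$, then $z\in W$, and $y(e_x)-y(e_z)$ is unchanged. If $x\notin W$, this difference does not decrease.

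2. $e_x$ conflicts with $e_z$. The sum $y(e_x)+y(e_z)$ decreases only if both objects are in $W$. In that case $x\notin B$, for otherwise the oracle would have confirmed $e_x$ and thereby ruled out $e_z$. Likewise $z\notin B$. So the old sum is at least 2, and the new sum is at least 1.

Passing from $y$ to $y'$ lowers the objective by $\frac12$ for each object of $S$, and raises it by at most $\frac12$ for each other object. Since $y$ is balanced, $|S|\le|U|-|S|$. □

The learner repeatedly computes a balanced placement and queries its front. Lemma 2 bounds the number of batches, and Lemma 1 with Property 3 bounds the cost of each. This proves our first theorem.

**Theorem 1** *There is an efficient deterministic learner that identifies the target with at most $\lfloor\log n\rfloor+1$ batches of calls, each of cost at most $\tau_\lambda$. Its cost is therefore at most $\lfloor\log n\rfloor+1$ times the worst-case cost of any other learner.*

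The costs are consulted only when choosing among duplicates. If there are none, a single strategy has this guarantee for all cost functions at once.

## 4 Learning with unit costs

From now on every call costs one. We show that the bound improves when $\tau$ is much larger than $d$. Put $\rho=\max(2,\tau/d)$.

For $x\in U$, let $\mu(x)$ be the smaller of the values of $f$ on the two literals of $x$. A call to $AM(x)$ determines at least $\mu(x)$ objects, whatever the answer. Let $\mu$ be the maximum of $\mu(x)$ over $U$, with $\mu=0$ when $U$ is empty. Initially $\mu\le n$, and $\mu$ never increases.

The learner alternates single calls between two routines, which share all answers:

- The greedy routine queries an object that maximizes $\mu(x)$.
- The sweeping routine computes the front of the current placement $y_0$ and queries its objects one per turn. When it has finished, it computes a new front.

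Neither routine needs to know $\tau$ or $d$.

**Lemma 3** *If $\mu\le M$ at some time, then $\mu\le M/\rho$ after at most $8\tau$ further calls.*

**Proof.** A front has at most $\tau$ objects. Within $4\tau$ calls, the sweeping routine therefore finishes a front $B$ that was computed when $\mu\le M$. In the next two paragraphs, $U$, $f$ and $e_x$ refer to the time of that computation.

Let $F$ be the set of $z\in B$ for which $e_z$ is true in the target. These literals do not conflict with each other. By Property 2, any subset of $F$ can be flipped at the center. So $F$ is shattered, and $|F|\le\min(d,\tau)\le2\tau/\rho$.

For every $x\in U$ there is a $z\in B$ with $x=z$ or $e_x\to e_z$. If $z\notin F$, the answer for $z$ determines $x$. Since $e_x\to e_z$ is equivalent to $\bar e_z\to\bar e_x$, each $z$ accounts for at most $f(\bar e_z)$ objects $x$. Moreover $f(\bar e_z)=\mu(z)\le M$, because $y_0(e_z)\ge0$. Thus at most $2\tau M/\rho$ objects are undetermined after the sweep.

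The next $4\tau$ calls include $2\tau$ greedy calls. If $\mu$ still exceeded $M/\rho$ afterwards, these would have determined more than $2\tau M/\rho$ objects, which is impossible. □

Learning is complete once $\mu<1$, so we obtain the following bound.

**Theorem 2** *There is an efficient deterministic learner that makes at most $8\tau(\lfloor\log n/\log\rho\rfloor+1)$ calls, where $\rho=\max(2,\tau/d)$.*

As a bound in terms of $\tau$, $d$ and $n$, this cannot be improved in general.

**Example 1** *Take $d$ complete $r$-ary trees of height $h$, where $r,h\ge2$ and $d\le r^h$. The objects are the non-root nodes. Each object implies its parent, if the parent is an object, and siblings are disjoint. A concept selects a path from the root of each tree. The VC-dimension is $d$, and $\tau=d(r+1)$.*

*An adversary keeps a current node in each tree and answers according to the path leading to it. After $r-1$ calls below that node, it moves to a child whose subtree has not been queried. This forces $dh(r-1)$ calls, which matches Theorem 2 up to a constant factor.*

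## 5 Hardness of near-optimal learning

Example 1 shows that $OPT$ can exceed $\tau$, but it leaves open whether an efficient learner can match $OPT$. A first sign of difficulty is that the value of $OPT$ is hard to estimate.

**Example 2** *Take a graph with $N$ vertices and independence number $\alpha$. Make each vertex an object, and make adjacent vertices disjoint. Give each vertex $N$ further objects that imply it. Then $N\alpha\le\tau\le OPT\le N+N\alpha$. Approximating $\alpha$ within $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [22], so approximating $OPT$ within $n^{1/2-\epsilon}$ is NP-hard as well.*

This example is easy to learn, since we can simply query the vertices first. For a lower bound on learners, the *order* of the calls must depend on a hard problem.

Our instances will have $t$ levels, with $K$ branches at each level. One branch can lead to much further work and the others cannot, but recognizing it requires solving SAT. A learner that knows this branch tries it first and can be disappointed only once. An efficient learner will waste calls at a constant fraction of the levels.

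We use the PCP theorem [3, 4] in the following form. Formulas are encoded as bit strings.

**Lemma 4** *There are an integer constant $\kappa$ and a polynomial-time algorithm with the following behavior for all large $m$. Given $2\le t\le m$ and at most $t$ formulas of length $m$, it outputs a graph whose vertices are partitioned into cliques $V_1,\dots,V_A$, possibly empty, each of size at most $q=t^\kappa$. The number $A$ is a multiple of 16, depends only on $m$ and $t$, and satisfies $m\le A\le m^\kappa$. If all the formulas are satisfiable, the graph has an independent set of size $A$. Otherwise every independent set has size at most $A/t$.*

This is the graph of Feige et al. [10] for a verifier of the padded conjunction of the formulas. The verifier has perfect completeness, and its error is reduced to $1/t$ by an expander walk [14]. It uses $O(\log m)$ random bits and reads $O(\log t)$ bits of the proof. There is one clique for each random string.

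**Lemma 5** *There is a constant $\kappa'$ with the following property. Let $\sigma\ge m$, and suppose SAT on length $m$ has no circuit of size $\kappa' m\sigma$. Then there are distributions $D_1$ on satisfiable formulas and $D_0$ on unsatisfiable formulas of length $m$ such that every circuit of size at most $\sigma$ has*
$$Pr_{D_1}(\text{accept})\le Pr_{D_0}(\text{accept})+\tfrac14 .$$

**Proof.** Suppose not. Consider the game in which one player picks a circuit $Z$ of size at most $\sigma$, the other picks a satisfiable $\phi$ and an unsatisfiable $\psi$, and the payoff is $Z(\phi)-Z(\psi)$. By the minimax theorem, some distribution on circuits has expected payoff above $\frac14$ against every pair.

By Hoeffding's inequality and a union bound, some sample of $O(m)$ circuits estimates the acceptance probability within $\frac18$ on all $2^m$ inputs. Comparing this estimate with a fixed threshold decides SAT with a circuit of size $O(m\sigma)$, a contradiction. □

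Fix such distributions, and put $K=t^3(q+11)$. We draw a table of formulas $\phi_{s,b}$ with rows $1\le s\le t$ and columns $1\le b\le K$. In row $s$, choose a position $b_s$ uniformly, draw $\phi_{s,b_s}$ from $D_1$, and draw the other entries from $D_0$. All choices are independent.

An *address* of level $s$ is a sequence $\beta\in\{1,\dots,K\}^s$. It is *good* if it equals $(b_1,\dots,b_s)$, and *bad* otherwise. For $s\ge1$, let $G_\beta$ be the graph of Lemma 4 for the formulas $\phi_{1,\beta_1},\dots,\phi_{s,\beta_s}$. Let $I_s$ be the lexicographically first independent set of size $A$ in the graph of the good address of level $s$. It has one vertex in each clique, and it depends only on the first $s$ rows.

The *blank experiment* for row $s$ is the same experiment, except that $\phi_{s,b_s}$ is also drawn from $D_0$. There, $b_s$ is uniform and independent of the table and of all other choices.

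**Property 4** Hidden branch:
*Consider an event defined from the table, $b_1,\dots,b_s$, $I_1,\dots,I_{s-1}$ and further independent random choices. Suppose that, once everything except $\phi_{s,b_s}$ is fixed, a circuit of size $\sigma$ decides the event. Then its probability exceeds its probability in the blank experiment by at most $\frac14$.*

To see this, fix everything else, apply Lemma 5, and average.

We now turn a table into an instance. The objects form a forest with two kinds of nodes:

- Level 0 consists of $A$ *tokens* with the empty address.
- A token of level $s-1<t$ with address $\beta$ has one child for each branch $b$. This child is a *gate* of level $s$ with address $\beta b$.
- A gate with address $\beta$ has one child for each vertex of $G_\beta$. These children are tokens with the same level and address as the gate.

Every child implies its parent. Any two gates of the same level are disjoint. Two tokens with the same nonempty address $\beta$ are disjoint if their vertices are adjacent in $G_\beta$. The instance has $m^{O(t)}$ objects, and it can be built in time $m^{O(t)}$ from the table alone.

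We state the upper bound on $OPT$ with some slack, so that it can be reused in Section 6. It relies on the implications from children to parents and on three features of the instance:

- (a) A token has at most 10 children in each branch.
- (b) The gates of one level in a concept share one address and have at most $qA$ children in total.
- (c) The tokens of one positive level in a concept represent distinct, pairwise non-adjacent vertices.

**Lemma 6** $OPT\le21KA$.

**Proof.** A learner with unlimited computation can find $b_1,\dots,b_t$. It queries the $A$ tokens of level 0 and then works level by level.

Suppose it knows the target's tokens of level $s-1$. If there are none, it stops. If their address is good, it queries their children in branch $b_s$, using at most $10A$ calls. A positive answer excludes all other branches, by (b). If there is no positive answer, or if the address is bad, it performs a *full search* of their remaining children. Finally, it queries the children of the positive gates, using at most $qA$ calls.

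The first full search starts from at most $A$ tokens and costs at most $10KA$. After it, every address in the target is bad. By (c) and Lemma 4, each later full search starts from at most $A/t$ tokens and costs at most $10KA/t$. The total is at most
$$A+t(10+q)A+10KA+10KA\le21KA.\qquad\square$$

In the next lemma and in Lemma 9, "$\sigma$ is large enough" means that $\sigma$ exceeds a certain polynomial in the maximum size of the instance. The polynomial depends only on the learner.

**Lemma 7** *Fix an efficient randomized learner. If $\sigma$ is large enough, there are a table and a target on which it makes at least $tKA/8$ calls in expectation.*

**Proof.** Let $c_0$ be the set of tokens of level 0. For $s=1,\dots,t$, choose $j_s$ uniformly from $\{1,\dots,A\}$. Take the $j_s$-th token of level $s-1$ in $c_{s-1}$, and let $g_s$ be its child in branch $b_s$. Form $c_s$ by adding to $c_{s-1}$ the gate $g_s$ and its $A$ children that represent $I_s$. Every $c_s$ is a concept. The target is $c_t$.

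Number the calls from 1. Let $T_s$ be the number of the first call to the subtree of $g_s$, including $g_s$ itself, and put $T_0=1$. The concepts $c_t$ and $c_{s-1}$ differ only in this subtree, so $T_s$ exists. The subtrees are nested, so $T_0\le T_1\le\dots\le T_t$. Call level $s$ *short* if $T_s<T_{s-1}+KA/4$.

Run the learner with the same coins on the target $c_{s-1}$. It asks the same questions up to and including call $T_s$, so $T_{s-1}$ is the same in both runs. The tokens of level $s-1$ in $c_{s-1}$ have $KA$ children. Let $H$ consist of those children whose subtrees receive one of the calls numbered
$$T_{s-1},\ \dots,\ T_{s-1}+KA/4-1$$
in this second run. Then $|H|\le KA/4$, and if level $s$ is short then $g_s\in H$.

The set $H$ is computed by an efficient simulation that uses none of $b_s$, $j_s$ and $I_s$. The simulation is also valid in the blank experiment, where $c_0,\dots,c_{s-1}$ are still concepts. There $g_s$ is uniform among the $KA$ children, conditionally on everything that defines $H$. So $Pr(g_s\in H)\le\frac14$ in the blank experiment.

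By Property 4, each level is short with probability at most $\frac12$. Hence the expectation of $T_t$ is at least $\frac t2\cdot\frac{KA}4$, and some table and target attain this average. □

By Lemmas 6 and 7, the ratio is at least $t/168$ whenever Lemma 5 supplies distributions for $\sigma=m^{O(t)}$. If NP $\not\subseteq$ P/poly, this happens for every constant $t$ and infinitely many $m$.

Suppose instead that, for some $0<\epsilon<1$ and infinitely many $m$, SAT on length $m$ has no circuit of size $2^{m^\epsilon}$. Then we may take $t=\lfloor m^{\epsilon/2}\rfloor$. In this case $\log n=O(t\log t)$, and so $t=\Omega(\log n/\log\log n)$. The two choices of $t$ give the following theorem.

**Theorem 3** *If NP $\not\subseteq$ P/poly, no efficient randomized learner has a constant ratio. If, for some $\epsilon>0$, SAT requires circuits of size greater than $2^{m^\epsilon}$ for infinitely many lengths $m$, then there is a $\gamma>0$ such that no efficient randomized learner has ratio $\gamma\log n/\log\log n$.*

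## 6 Hardness under a weaker assumption

The stronger assumption in Theorem 3 was needed because each level multiplies the size of the instance by a polynomial in $m$. We now reduce this factor to a polynomial in $t$.

A gate will carry only one clique of $G_\beta$, and many gates of a level will belong to the target. Such gates would be easy to find if the target were fixed in advance. Against a deterministic learner, however, an adversary can deny every gate that is tried, and then use an expander to replace the tokens it has lost.

We call the numbers $1,\dots,A$ *slots*.

**Lemma 8** *There are nonempty sets of slots $\Gamma(1),\dots,\Gamma(A)$, each of size at most 10, such that $|\bigcup_{i\in S}\Gamma(i)|>3A/4$ whenever $|S|\ge A/2$.*

**Proof.** Form each $\Gamma(i)$ from 10 independent uniform slots. Fix sets $S$ and $T$ with $|S|\ge A/2$ and $|T|\ge A/4$. The probability that the union for $S$ misses $T$ is at most $(3/4)^{5A}<4^{-A}$. There are at most $4^A$ such pairs. □

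Since our reductions are circuits, these sets can be built into them. We keep the table, the addresses and the graphs of Section 5, and change the forest as follows:

- Level 0 has one token in each slot.
- A token of level $s-1<t$ with address $\beta$ and slot $i$ has one child for each branch $b$ and each $j\in\Gamma(i)$. This child is a gate of level $s$ with address $\beta b$ and slot $j$.
- A gate with address $\beta$ and slot $j$ has one child for each vertex in the clique $V_j$ of $G_\beta$. These children are tokens with the same level, address and slot as the gate.

Every child implies its parent. Two gates of the same level are disjoint if they have different addresses or the same slot. Tokens with the same address are disjoint if their vertices are adjacent, as before.

Features (a), (b) and (c) hold, so Lemma 6 applies. The number of objects is now $O(A(10Kq)^t)=A\,t^{O(t)}$.

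**Lemma 9** *Fix an efficient deterministic learner. If $\sigma$ is large enough, there are a table and a target on which it makes at least $tKA/32$ calls.*

**Proof.** An adversary plays $t$ stages and builds concepts $c_0\subset c_1\subset\dots\subset c_t$, where $c_0$ is the set of tokens of level 0. After stage $s$, the following conditions hold:

1. The concept $c_s$ agrees with all answers given so far, and has no object beyond level $s$.
2. It has at least $A/2$ tokens of level $s$. They have the good address and distinct slots.
3. No proper descendant of these tokens has been queried.

The conditions are true for $s=0$. During stage $s$, the adversary answers according to $c_{s-1}$. A call is *charged to branch* $b$ if the address of the queried object has length at least $s$ and its $s$-th entry is $b$. The stage ends as soon as $A/4$ of its calls have been charged to $b_s$.

Consider the children in branch $b_s$ of the tokens of level $s-1$ in $c_{s-1}$. By Lemma 8, these gates cover more than $3A/4$ slots. Their subtrees are disjoint and were untouched when the stage began. Only a call charged to $b_s$ can touch one of them. So throughout the stage, at least $A/2$ slots have such a gate with an untouched subtree.

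In particular, the learner cannot stop during the stage, since adding one of these gates to $c_{s-1}$ gives a second concept that agrees with all answers. When the stage ends, the adversary takes the first untouched gate in each available slot. It forms $c_s$ by adding these gates, together with their children that represent vertices of $I_s$. This restores the three conditions. As the learner is deterministic, the whole play is an initial part of its run on the target $c_t$.

Call stage $s$ *short* if it contains at most $KA/16$ calls. To bound the probability of this, simulate the first $s-1$ stages. Then answer according to $c_{s-1}$ for $KA/16$ further calls, or until the learner stops. Let $H$ be the set of branches charged at least $A/4$ times by these calls. Then $|H|\le K/4$, and if stage $s$ is short then $b_s\in H$.

The simulation is efficient, and uses only the table, $b_1,\dots,b_{s-1}$ and $I_1,\dots,I_{s-1}$. It remains valid in the blank experiment, where $Pr(b_s\in H)\le\frac14$. By Property 4, each stage is short with probability at most $\frac12$. The expected number of calls is therefore at least $\frac t2\cdot\frac{KA}{16}$. □

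Now take $t=\lceil\log m/\log\log m\rceil$. Then $m\le n\le m^{O(1)}$ with an absolute constant in the exponent, so $t=\Omega(\log n/\log\log n)$. The required $\sigma$ is polynomial in $m$. If NP $\not\subseteq$ P/poly, Lemma 5 applies for infinitely many $m$, and Lemmas 6 and 9 force a ratio of at least $t/672$.

These instances also have a large value of $\tau/d$. At least $KA$ gates are flippable at $c_0$, so $\tau\ge KA$. A concept has at most $(2t+1)A$ objects, so $d\le(2t+1)A$. Thus $\tau/d\ge4t^2\ge\log n$ for large $m$. We have proved our main lower bound.

**Theorem 4** *There is an absolute constant $\gamma>0$ such that, unless NP $\subseteq$ P/poly, no efficient deterministic learner has ratio $\gamma\log n/\log\log n$. This holds even for instances that use only subset and disjointness relationships and satisfy $\tau\ge d\log n$.*

Combining it with Theorems 1 and 2 gives the following.

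**Corollary 1** *Assume NP $\not\subseteq$ P/poly. The best ratio of an efficient deterministic learner lies between $\Omega(\log n/\log\log n)$ and $\log n+1$. On instances with $\tau\ge d\log n$, it is $\Theta(\log n/\log\log n)$.*

## 7 Learning in a multi-concept environment

We finally return to the form in which the problem was posed in [21]. There are $k$ target concepts, each of which may be any member of $C$, and each has its own $AR$ oracle. The goal is to learn their relationship graphs, that is, to learn each concept up to complement.

If $C$ consists of a concept and its complement, no calls are needed. The simplification in Section 3 detects this case, and we exclude it. The next two properties adapt the simulations in [21].

**Property 5** From $AR$ to $AM$:
*If $Q$ calls to $AR$ identify a relationship graph, then $2Q+1$ calls to $AM$ identify the concept.*

Two $AM$ calls answer one $AR$ call, and one more call distinguishes the concept from its complement.

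**Property 6** From $AM$ to $AR$:
*A deterministic learner that makes at most $Q$ calls to $AM$ yields one that identifies the relationship graph with at most $2Q+1$ calls to $AR$. Efficiency is preserved.*

Fix an object $x_0$ and run the learner twice, assuming first that $x_0\in c$ and then that $x_0\notin c$. Under either assumption, $AR(x_0,x)$ answers $AM(x)$. Abandon a run as soon as its answers fit no concept of $C$. The run with the correct assumption returns $c$. If two candidates remain and they are not complementary, they agree on some object $x$, and $AR(x_0,x)$ separates them.

For a lower bound, let all $k$ targets equal a concept whose smallest teaching set has size $\tau$. Each oracle must be called at least once. The objects named in the calls to one oracle form a teaching set: a concept that agrees with the target on them must have the same relationship graph, and it cannot be the complement. So at least $k\tau/2$ calls are needed.

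Conversely, suppose an $AR$ learner for one concept is within a factor $r$ of the best $AR$ learner. By the two properties, it yields an $AM$ learner with at most $2r(2\,OPT+1)+1\le7r\cdot OPT$ calls. Our results therefore carry over.

**Theorem 5** *Given a fixed set of relationships of the five types, an efficient deterministic learner finds the $k$ relationship graphs with at most $4\lfloor\log n\rfloor+6$ times the optimal worst-case number of $AR$ calls. The lower bounds of Theorems 3 and 4 hold for this problem with smaller constants $\gamma$, already for $k=1$.*

## 8 Discussion and future work

We have not closed the factor of $\log\log n$ between the general upper and lower bounds. By Theorem 2, a larger lower bound would need instances with $\tau/d\le(\log n)^{o(1)}$. We also do not know whether the second part of Theorem 3 follows from NP $\not\subseteq$ P/poly alone.

The lower bounds on the ratio apply whenever any two of subset, disjointness and exhaustiveness are allowed. Complementing the concepts exchanges disjointness with exhaustiveness. Those two types together can also give every object an opposite duplicate, after which a subset relationship becomes a disjointness relationship. Our reductions do not apply to one type alone.

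Throughout, $R$ has consisted of relationships that are known to hold. Knowing that a relationship fails is a different kind of information, because it couples the $k$ concepts. With $k=2$, failed identities already express 4-coloring, so even finding consistent concepts becomes NP-hard. Relationships among three or more objects are another natural direction.

## 9 Summary and conclusion

We have studied how many oracle calls are needed when pairwise relationships between the objects are given in advance. For every such concept class, learning costs at most a logarithmic factor more than teaching, and a learner that achieves this can be obtained by linear programming.

We have also shown that, under standard complexity assumptions, efficient learners must lose almost this whole factor against an optimal strategy. Together, these results answer Yip's question up to a factor of $\log\log n$ in general, and up to a constant factor when $\tau\ge d\log n$.
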